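# Learning Sparse Regulators for Dense High Dimensional Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear quadratic (LQ) system with $p$ states can be controlled near optimally after $\mathrm{polylog}(p)$ steps when its unknown dynamics are sparse and identifiable. Guarantees for dense dynamics require order $p$ steps. We ask what happens when the dynamics are dense and only the regulator we compete with is sparse. For $r$ inputs and regulators with $s$ nonzero entries, we give an algorithm with regret $\tilde O(\sqrt{rs(p+T)}+p)$ on any class of regulators where the cost is strongly convex, such as a ball of constant radius containing the optimal regulator. For $r\asymp s\asymp p$ the regret is $\tilde O(p\sqrt{p+T})$, and we prove that this is optimal. The learning time is therefore $\tilde\Theta(\sqrt p)$, far less than is needed to estimate the dynamics. Without convexity, we show that the time needed to reach excess cost $\epsilon p$ per step is $p^{1-\Theta(1/\log(1/\epsilon))}$.

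## 1 Introduction

We consider adaptive control of the system

$$x(t+1)=Ax(t)+Bu(t)+w(t+1),\qquad c(t)=x(t)^\top Qx(t)+u(t)^\top Ru(t). \tag{1}$$

The state $x(t)\in\mathbb R^p$ starts at $x(0)=0$, the input is $u(t)\in\mathbb R^r$, and the $w(t)$ are independent standard normal vectors. We take $p\ge2$ and $r\le p$. The positive semi-definite matrices $Q,R$ are known, and the plant $(A,B)$ is unknown.

A *regulator* is a matrix $L\in\mathbb R^{r\times p}$, used as $u=-Lx$. Let $J(L)$ be its average cost and $L_*$ the optimal regulator. The regret of a policy against $L$ over a known horizon $T$ is

$$\mathrm{Reg}(T,L)=\sum_{t=0}^{T-1}\mathbb E\,c(t)-T\,J(L).$$

Regret of order $\sqrt T$ against $L_*$ was obtained in [1], and later by certainty equivalence in [15]. For dense plants the optimal rate is $\tilde\Theta(\sqrt{r^2pT})$ [18]. When $r\asymp p$, this beats the trivial bound $O(pT)$ only after $p$ steps. Ibrahimi, Javanmard and Van Roy [11] studied shorter horizons. They observed that a dense plant cannot be estimated when $T<p$, assumed that $[A,B]$ is sparse, and proved regret $\tilde O(p\sqrt T)$ under identifiability conditions.

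Later work on structured problems has mostly kept the structure in the plant [9, 20]. The closest to ours is by Efroni et al. [8]. There $L_*$ is sparse because most state coordinates have no influence on a small relevant subsystem, whose dynamics are then estimated. Derivative-free policy gradient methods [10, 14] avoid estimating a model, but they learn from observed costs alone.

We ask whether the plant needs any sparsity. Suppose that every coordinate matters, $A$ and $B$ are dense, and we only want to match the best *sparse regulator*. How long does this take? In the advertising example of [11], customers may now influence each other arbitrarily, while the spending on each customer responds to a few signals.

The table gives the number of steps needed to reach excess cost $\epsilon p$ per step. Here $\epsilon$ is small and fixed, $r\asymp p$, and "sparse" means $O(p)$ nonzero entries.

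| Plant | Competing regulator | Steps | Source |
|---|---|---|---|
| sparse, identifiable | optimal | $\mathrm{polylog}(p)$ | [11] |
| dense | sparse, in a class where $J$ is strongly convex | $\tilde\Theta(\sqrt p)$ | Theorems 3.4, 3.5 |
| dense | sparse, in a general stabilizing class | $p^{1-\Theta(1/\log(1/\epsilon))}$ | Theorem 3.6 |
| dense | optimal | $\tilde\Theta(p)$ | [18], Theorem 3.5 |

The square root arises because the gradient of $J$ consists of inner products between two responses of the plant. A trajectory of length $n$ contains about $n^2$ pairs of states, and the inner product of each pair is a noisy measurement of the gradient. Our lower bound uses plants on which these inner products are the only source of information.

A similar count underlies the sketching of sparse matrices from both sides [6], and the $\tilde O(\sqrt{\log|\mathcal F|})$ query bound of [3] for approximating a matrix from a family $\mathcal F$. The latter needs products with the transpose, which a plant does not supply. We credit other borrowed ideas where they are used.

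**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|_1,|\cdot|_\infty$ are entrywise norms. A matrix is $s$-sparse if it has at most $s$ nonzero entries in total. For a stabilizing $L$, put

$$F_L=A-BL,\quad Q_L=Q+L^\top RL,\quad \Lambda_L=\sum_{t\ge0}F_L^t(F_L^t)^\top,\quad K_L=\sum_{t\ge0}(F_L^t)^\top Q_LF_L^t,$$

so that $J(L)=\operatorname{tr}K_L$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the parameters $\kappa,\rho,\mu$ of Definition 3.1.

## 2 Algorithm

The algorithm is given a closed convex set $\mathcal C$ of regulators and works in episodes of geometrically increasing length. In each episode it estimates the gradient of $J$ at the current regulator and takes one $\ell_1$-penalized gradient step.

**Estimating the gradient:** Let $G_h=F_L^hB$ and $\Gamma_h=F_L^h\Lambda_L$. The policy gradient formula of [10], rederived in Appendix A.2, reads

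$$\nabla J(L)=2(RL-B^\top K_LF_L)\Lambda_L=2RL\,\Gamma_0-2\sum_{h\ge0}G_h^\top Q_L\Gamma_{h+1}. \tag{2}$$

Let $H=\lceil C_0\log(pT)\rceil$ for a large constant $C_0$. An *episode* with parameters $(L,n,\sigma)$, where $n\ge H$ and $0<\sigma\le1$, has two halves of $n+2H$ steps each. The first half uses $u(t)=-Lx(t)+\sigma\xi(t)$ with independent standard normal $\xi(t)$. The second uses $u(t)=-Lx(t)$. Counting time from the start of each half, we compute

$$\hat G_h=\frac1{\sigma n}\sum_{t=H}^{H+n-1}x(t+h+1)\,\xi(t)^\top\qquad(0\le h<H)$$

from the first half, and

$$\hat\Gamma_h=\frac1n\sum_{t=H}^{H+n-1}x(t+h)\,x(t)^\top\qquad(0\le h\le H)$$

from the second. The gradient estimate is

$$\hat\nabla=2RL\,\hat\Gamma_0-2\sum_{h<H}\hat G_h^\top Q_L\hat\Gamma_{h+1}. \tag{3}$$

For $n\ll p$, both factors in this sum are dominated by noise. They come from separate data, however, so their errors are nearly orthogonal. The same device is used in the double cross-fitting of [16].

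**Updating the regulator:** After episode $i$ we solve the convex program

$$L^{(i+1)}=\operatorname*{argmin}_{L\in\mathcal C}\ \langle\hat\nabla^{(i)},L\rangle+\frac\beta2\|L-L^{(i)}\|_F^2+\lambda_i|L|_1, \tag{4}$$

where $\beta\ge\mu$ is the constant of Lemma 4.2. The penalty decreases between episodes, as in [2].

> **Algorithm:** Sparse policy gradient for dense LQ systems.
>
> **Input:** Horizon $T$, sparsity $1\le s\le rp$, a set $\mathcal C$, and any $L^{(0)}\in\mathcal C$.
>
> 1. Let $n_0=\max(H,\lceil2\sqrt{sp/r}\rceil)$ and $n_{i+1}=\lfloor(1+\frac{\mu}{2\beta})n_i\rfloor$. With $C_1$ from Theorem 3.3, let
> $$\sigma_i^2=\frac1{n_i}\sqrt{\frac{s(p+n_i)}r},\qquad \lambda_i=C_1H^2\,\frac{\sqrt{p+n_i}}{\sigma_in_i}.$$
> 2. For $i=0,1,2,\dots$, until time $T$:
>    - Run an episode with parameters $(L^{(i)},n_i,\sigma_i)$.
>    - Compute $\hat\nabla^{(i)}$ from (3) and $L^{(i+1)}$ from (4).

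The choice of $n_0$ gives $\sigma_i^4\le\frac14+\frac12\sqrt{s/(rp)}\le1$, as an episode requires.

## 3 Main Results

We first describe the classes of regulators that we allow. No sparsity or incoherence is required of the plant.

**Definition 3.1.** Let $\kappa\ge1$ and $0<\rho<1$. A nonempty closed set $\mathcal C$ of regulators is $(\kappa,\rho)$ *admissible* if $\|B\|,\|Q\|,\|R\|\le\kappa$ and

$$\|L\|\le\kappa,\qquad \|F_L^t\|\le\kappa\rho^t\qquad\text{for all }L\in\mathcal C,\ t\ge0.$$

It is *$\mu$-convex* if, in addition, it is convex and $J$ is $\mu$-strongly convex on it in the Frobenius norm.

The stability requirement is weaker than the condition $\|A-BL\|\le\rho$ that [11] imposes on every regulator it uses. The next proposition shows that $\mu$-convexity holds on a ball whose radius does not shrink with the dimension.

**Proposition 3.2.** *Suppose that $R\succeq\mu I$ and $\{L_*\}$ is $(\kappa,\rho)$ admissible. There is $\eta=\eta(\kappa,\rho,\mu)>0$ such that, whenever $\|L^{(0)}-L_*\|\le\eta$, the ball $\{L:\|L-L^{(0)}\|\le\eta\}$ is $(2\kappa,\frac{1+\rho}2)$ admissible and $\mu$-convex.*

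Our first theorem shows that every entry of the gradient can be learned in about $\sqrt p$ steps.

**Theorem 3.3.** *Run the system for at most $T$ steps in episodes whose regulators are chosen, possibly adaptively, from an admissible set. There is $C_1=C_1(\kappa,\rho)$ such that, with probability at least $1-(pT)^{-2}$, every completed episode $(L,n,\sigma)$ satisfies*

$$|\hat\nabla-\nabla J(L)|_\infty\le C_1H^2\,\frac{\sqrt{p+n}}{\sigma n}.$$

This leads to the regret bound. The competing regulator need not be optimal, and its support need not be known.

**Theorem 3.4.** *Let $\mathcal C$ be admissible and $\mu$-convex. For every $s$-sparse $L'\in\mathcal C$, the algorithm satisfies*

$$\mathrm{Reg}(T,L')\le C\log^5(pT)\Big(\sqrt{rs\,(p+T)}+p\Big).$$

For $s=rp$ and $T\ge p$ this is the dense rate of [18]. For $s=kp$ it is $\tilde O(p\sqrt{k(p+T)})$. So if $L_*\in\mathcal C$ has $O(p)$ nonzero entries, the rate $\tilde O(p\sqrt T)$ of [11] holds for dense plants once $T\ge p$. If $Q\succeq I$, then $J(L')\ge p$, and the expected cost is within a factor $1+\epsilon$ of $TJ(L')$ once

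$$T\ge\tilde O\big(\sqrt{kp}/\epsilon+k/\epsilon^2\big).$$

For $r\asymp p$, both terms are necessary. This remains true when $L_*$ itself is sparse, its support is known, and Proposition 3.2 applies with $L^{(0)}=0$.

**Theorem 3.5.** *Let $0<\eta\le1$, $p=2N$, $r=N$, $Q=I$, $R=I$, and let $k$ divide $N$. For every $T\ge2$ and every policy, there is a plant such that*

$$\mathrm{Reg}(T,L_*)\ge c\,p\min\Big\{T,\ \sqrt{kT}+\sqrt{kp/\log p}\Big\}-Cp,$$

*where $c,C$ depend only on $\eta$. For this plant, $\{L_*\}$ is $(2,\frac12)$ admissible, $\|L_*\|\le\eta$, and $L_*$ is supported on a fixed pattern with $k$ entries per row.*

The last theorem shows that convexity cannot be dropped from Theorem 3.4, and determines the learning time without it.

**Theorem 3.6.**

*(a) Fix $\kappa,\rho$, $k\ge1$ and $0<\epsilon<\frac12$, and let $p$ be large enough. Given an admissible set $\mathcal C$, some policy achieves $\mathrm{Reg}(T,L')\le\epsilon pT$ for every $kp$-sparse $L'\in\mathcal C$ and every $T\ge p^{1-c/\log(1/\epsilon)}$.*

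*(b) There is an absolute constant $C$ with the following property. Fix $m\ge6$, let $N$ be large enough, and put $p=2mN$ and $r=mN$. There are $Q,R$ of norm at most one such that, for every policy and every $C^m\le T\le N^{1-5/m}$, some plant with $\|A\|,\|B\|\le\frac14$ has*

$$\mathrm{Reg}(T,L')\ge C^{-m}pT$$

*for a regulator $L'$ with $\|L'\|\le1$ and one nonzero entry per row.*

In part (b), the whole unit ball of regulators is $(1,\frac12)$ admissible. Taking $m\asymp\log(1/\epsilon)$ shows that the exponent in (a) is optimal up to the value of $c$.

Two points remain open. The policy in (a) uses exhaustive search, and we do not know an efficient one. Also, the regulator $L'$ in (b) is not $L_*$, so (b) does not decide whether a warm start is needed when $L_*$ itself is sparse.

## 4 Analysis

Proposition 3.2 and the lemmas of this section are proved in the Appendix.

### 4.1 Proof of Theorem 3.3

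**Lemma 4.1.** *In the setting of Theorem 3.3, $\mathbb E\|x(t)\|^2\le Cp$ for all $t\le T$. Moreover, there is an event $\mathcal E_0$ of probability at least $1-(pT)^{-3}$ with the following property. Let $(\hat\Psi,\Psi)$ be $(\sigma\hat G_h,\sigma G_h)$ or $(\hat\Gamma_h,\Gamma_h)$ in some completed episode. Let $W$ be a matrix determined before the half that produces $\hat\Psi$ begins. For $\ell\ge1$, the probability that $\mathcal E_0$ holds and*

$$|\langle\hat\Psi-\Psi,W\rangle|>C\Big(\|W\|_F\sqrt{\ell/n}+\|W\|\,\ell/n\Big)$$

*is at most $2e^{-\ell}$.*

*Proof of Theorem 3.3.* Apply Lemma 4.1 with $\ell=H\le n$ and $W$ of rank one, and write $a=C\sqrt{H/n}$. For a vector $v$ determined before the relevant half, it gives

$$|v^\top(\hat G_h-G_h)e_j|\le a\|v\|/\sigma,\qquad |v^\top(\hat\Gamma_h-\Gamma_h)e_l|\le a\|v\|. \tag{5}$$

Letting $v$ range over the coordinate vectors shows that $\|\hat G_he_j\|\le C+a\sqrt p/\sigma$. The $(j,l)$ entry of $\hat G_h^\top Q_L\hat\Gamma_{h+1}-G_h^\top Q_L\Gamma_{h+1}$ is

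$$(Q_L\Gamma_{h+1}e_l)^\top(\hat G_h-G_h)e_j+(Q_L\hat G_he_j)^\top(\hat\Gamma_{h+1}-\Gamma_{h+1})e_l.$$

The vector $Q_L\hat G_he_j$ is determined before the second half, so (5) applies to both terms. Their sum is at most $C(a+a^2\sqrt p)/\sigma$ in absolute value.

Likewise, the entries of $RL(\hat\Gamma_0-\Gamma_0)$ are at most $Ca$. The terms $h\ge H$ of (2) contribute at most $C\rho^{2H}\le1/n$. Summing over $h<H$ gives the stated bound.

We used (5) at most $CHp^2T$ times. The failure probability is therefore at most $(pT)^{-3}+CHp^2Te^{-H}$, which is at most $(pT)^{-2}$ for large $C_0$. ∎

### 4.2 Proof of Theorem 3.4

#### 4.2.1 Cost decomposition

Under $u(t)=-Lx(t)+\sigma\xi(t)$, the equation $K_L=Q_L+F_L^\top K_LF_L$ gives

$$\mathbb E\big[c(t)+x(t+1)^\top K_Lx(t+1)-x(t)^\top K_Lx(t)\,\big|\,L,x(t)\big]=J(L)+\sigma^2\operatorname{tr}(R+B^\top K_LB). \tag{6}$$

Let episode $i$ start at time $\tau_i$ and last $\Delta\tau_i$ steps. Only the last episode can be incomplete. Summing (6) within each episode yields $\mathrm{Reg}(T,L')\le\mathbb E\Sigma_1+\Sigma_2+\Sigma_3$, where

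$$\Sigma_1=\sum_i\Delta\tau_i\big(J(L^{(i)})-J(L')\big),\qquad \Sigma_2=Cr\sum_i\sigma_i^2\Delta\tau_i,\qquad \Sigma_3=C\sum_i\mathbb E\|x(\tau_i)\|^2.$$

#### 4.2.2 Good event

Let $\mathcal E_1$ be the event that $|\hat\nabla^{(i)}-\nabla J(L^{(i)})|_\infty\le\lambda_i$ in every completed episode. By Theorem 3.3, $\mathbb P(\mathcal E_1)\ge1-(pT)^{-2}$.

#### 4.2.3 Technical lemmas

**Lemma 4.2.** *For $L,L'$ in an admissible set, $|J(L)-J(L')|\le Cr\|L-L'\|$. There is a constant $\beta$ such that $\nabla^2J(L)[\Delta,\Delta]\le\beta\|\Delta\|_F^2$ throughout the set.*

**Lemma 4.3.** *Let $d_i=\|L^{(i)}-L'\|_F^2$. On $\mathcal E_1$, every completed episode $i$ satisfies*

$$J(L^{(i+1)})-J(L')\le\frac{\beta-\mu}2\,d_i-\frac{\beta-\mu/2}2\,d_{i+1}+\frac4\mu\,s\lambda_i^2.$$

*Proof of Theorem 3.4.* For large $C_0$ we have $n_0\ge4\beta/\mu$, so $n_{i+1}\ge(1+\frac\mu{4\beta})n_i$. Hence there are at most $CH$ episodes. Each satisfies $\Delta\tau_i\le6n_i$ and $p+n_i\le C(p+T)$. By the choice of $\sigma_i$ and Lemma 4.1,

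$$\Sigma_2\le CH\sqrt{rs(p+T)},\qquad \Sigma_3\le CHp.$$

Multiply the inequality of Lemma 4.3 by $\Delta\tau_{i+1}$ and sum over $i$. We have $\Delta\tau_{i+1}\le(1+\frac\mu{2\beta})\Delta\tau_i$ and $(1+\frac\mu{2\beta})(\beta-\mu)\le\beta-\frac\mu2$. Thus every $d_i$ with $i\ge1$ receives a nonpositive coefficient. Both $d_0$ and $J(L^{(0)})-J(L')$ are at most $Cr$. On $\mathcal E_1$, therefore,

$$\Sigma_1\le Crn_0+C\sum_in_is\lambda_i^2\le CHp+CH^5\sqrt{rs(p+T)},$$

where we used $n_is\lambda_i^2=C_1^2H^4\sqrt{rs(p+n_i)}$.

Outside $\mathcal E_1$, Lemma 4.2 gives $\Sigma_1\le CrT$. This adds at most $C$ to $\mathbb E\Sigma_1$. ∎

### 4.3 Proof of Theorem 3.5

In this subsection, constants depend only on $\eta$. We bound the regret averaged over a random plant.

Write $x=(\zeta,y)\in\mathbb R^N\times\mathbb R^N$ and $w=(w',w'')$. Consider plants of the form

$$\zeta(t+1)=w'(t+1),\qquad y(t+1)=v(t)+w''(t+1),\qquad v(t)=A_1\zeta(t)+B_1u(t),$$

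with $\|A_1\|\le2$ and $\|B_1\|\le1$. Put $L_1=(I+B_1^\top B_1)^{-1}B_1^\top A_1$. Completing the square gives

$$\|u\|^2+\|v\|^2=\zeta^\top P\zeta+(u+L_1\zeta)^\top(I+B_1^\top B_1)(u+L_1\zeta),\qquad 0\preceq P\preceq4I.$$

Hence $L_*=[L_1,0]$ and $J(L_*)=p+\operatorname{tr}P$. Summing over time, we obtain

$$\mathbb E\,\mathrm{Reg}(T,L_*)\ge\mathcal D-5p,\qquad \mathcal D:=\sum_{t=0}^{T-2}\mathbb E\|u(t)+L_1\zeta(t)\|^2. \tag{7}$$

Choose an absolute constant $C_2$ such that, for every $k$, at least nine tenths of the $k\times k$ sign matrices have norm at most $C_2\sqrt k$. Let $S\in\mathbb R^{N\times N}$ be block diagonal with independent blocks. Each block is $\eta/(C_2\sqrt k)$ times a uniformly chosen sign matrix of this kind, so $\|S\|\le\eta$.

We use two families of plants, both with $L_1=\theta S$.

- **Family I:** $A_1=OS$ and $B_1=O$, where $O$ is an independent Haar orthogonal matrix. Here $\theta=\frac12$.
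- **Family II:** $A_1=I+\theta^2S^\top S$ and $B_1=\theta S^\top$, where $\theta^2=\min(1,\sqrt{k/T})$. This is a matrix version of the weak input example of [4].

In both families $\|F_{L_*}\|\le1$ and $F_{L_*}^2=0$, so $L_*$ has the properties stated in the theorem.

Let $\mathcal H_t$ consist of the policy's random seed and all observations up to time $t$ except $\zeta(t)$. Let $\mathcal I_t$ be the mutual information between $S$ and $\mathcal H_t$, in nats. Then $\mathcal I_0=0$. Since $\zeta(t)$ is independent of $(S,\mathcal H_t)$,

$$\mathcal I_{t+1}-\mathcal I_t=\mathrm I\big(S;y(t+1)\mid\mathcal H_t,\zeta(t)\big). \tag{8}$$

**Lemma 4.4.** *If $t\ge1$ and $\mathcal I_t\le kN/5$, then $\mathbb E\|u(t)+\theta S\zeta(t)\|^2\ge c\,\theta^2p$.*

**Lemma 4.5.** *In Family I, $\mathcal I_{t+1}-\mathcal I_t\le\frac{t+1}2\log(1+\mathbb E\|v(t)\|^2)$ for $t<N$.*

*Proof of Theorem 3.5.* Consider Family I and suppose that $\mathcal D\le p^2$. Then $\mathbb E\|v(t)\|^2\le2\mathcal D+N\le3p^2$ for $t\le T-2$. Lemma 4.5 gives $\mathcal I_t\le Ct^2\log p$ for $t\le\min(T-2,N)$. So Lemma 4.4 applies at every step $1\le t\le\min(T-2,\,c\sqrt{kp/\log p})$, and

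$$\mathcal D\ge cp\min\{T,\sqrt{kp/\log p}\}-Cp.$$

This inequality also holds when $\mathcal D>p^2$, because $k\le p/2$.

In Family II, $v(t)=\zeta(t)+\theta S^\top(u(t)+L_1\zeta(t))$. The increment (8) is at most the expected Kullback–Leibler divergence of $\mathsf N(v(t),I)$ from $\mathsf N(\zeta(t),I)$. Hence $\mathcal I_t\le\theta^2\mathcal D/2$ for all $t<T$. Either $\mathcal D\ge2kN/(5\theta^2)$, or Lemma 4.4 gives $\mathcal D\ge c(T-2)\theta^2p$. In both cases

$$\mathcal D\ge cp\min\{T,\sqrt{kT}\}-Cp.$$

Choose the family with the larger bound and apply (7). ∎

### 4.4 Proof of Theorem 3.6

#### 4.4.1 Upper bound

We approximate $J$ by a polynomial and estimate each factor of each monomial from fresh data. Polynomial statistics were used by Kong and Valiant [12] to estimate a spectrum from fewer samples than dimensions. Here the estimate must be accurate for exponentially many regulators at once.

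Fix $L_0\in\mathcal C$, and let $G_0=B$, $\Gamma_0$, $\Gamma_1$ be the matrices of Section 2 for $L_0$. Call these three matrices and their transposes the *unknown factors*. Constants $C'$ may also depend on $k$ and $\epsilon$.

**Lemma 4.6.** *There are an integer $1\le m\le C\log(1/\epsilon)$ and a function $\bar J$ with $|\bar J(L)-J(L)|\le\epsilon p/10$ on $\mathcal C$, of the following form. It is a linear combination of traces of products, and the products and coefficients depend only on $\kappa,\rho,\epsilon$. Each product has at most $m$ unknown factors. Its other factors are $Q_L$, $L-L_0$ or $(L-L_0)^\top$.*

*Proof of Theorem 3.6(a).* Let $\mathcal L$ be a maximal $c\epsilon$-separated subset, in the Frobenius norm, of the $kp$-sparse elements of $\mathcal C$. A volume bound on each support gives $\log|\mathcal L|\le C'p\log p$. By Lemma 4.2, some $L\in\mathcal L$ has $J(L)\le J(L')+\epsilon p/10$.

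Run $m$ episodes with parameters $(L_0,n,1)$, where $n=\lceil p^{1-1/(2m)}\rceil$. They take fewer than $p$ steps, so we use $p$ in place of $T$ in the definition of $H$ and in Lemma 4.1. Define $\hat J(L)$ by replacing the $i$-th unknown factor of each product in $\bar J(L)$ with its estimate from episode $i$.

Apply Lemma 4.1 with $\ell=Cp$ and $W=vv'^\top$, where $v,v'$ range over $\frac14$-nets of the unit spheres. With probability $1-o(1)$, all the estimates then have operator norm at most $Cp/n$.

Now make the replacements in a product one at a time, in the order of the episodes. The $i$-th replacement changes the trace by $\langle\hat\Psi-\Psi,W\rangle$, where $W$ is determined before episode $i$. On the event just described,

$$\|W\|\le C'(p/n)^{m-1},\qquad \|W\|_F\le\sqrt p\,\|W\|.$$

Apply Lemma 4.1 with $\ell=C'p\log p$, and take a union bound over $\mathcal L$, the products and $i$. With probability $1-o(1)$,

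$$\max_{L\in\mathcal L}|\hat J(L)-\bar J(L)|\le C'\Big(\frac pn\Big)^{m-1}\frac{p\log p}{\sqrt n}\le C'p^{1-1/(4m)}\log p=o(p).$$

After these episodes, the policy applies a minimizer $\hat L$ of $\hat J$ over $\mathcal L$. Since $J\le Cp$ on $\mathcal C$, we get $\mathbb EJ(\hat L)\le J(L')+\epsilon p/2$ for large $p$. By (6), the regret is at most $C'pn+\epsilon pT/2$. This is at most $\epsilon pT$ when $T\ge p^{1-1/(4m)}$. ∎

#### 4.4.2 Lower bound

The hard plant contains a chain of $m$ unknown rotations. A sparse regulator can pass a signal through the chain by applying the right signs at each stage. This is an orthogonal analogue of a key-alternating cipher, with the signs as the key. Our analysis borrows the coupling and the comparison of transcript probabilities used for those ciphers [13, 5].

Let $n=\lfloor N^{1-5/m}\rfloor$ and $\delta=\sqrt{n/N}\,\log^2N$. A *frame* is an $N\times n$ matrix with orthonormal columns. Draw the following $N\times N$ matrices independently:

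- Haar orthogonal matrices $O_1,\dots,O_m$;
- diagonal matrices $D_1,\dots,D_m$ of uniform random signs;
- a Haar orthogonal matrix $\Omega$ conditioned on $\|\Omega-I\|\le\delta$.

Put $M=O_mD_m\cdots O_1D_1\Omega$.

**Lemma 4.7.** *Consider a procedure whose private randomness determines a uniformly distributed frame $X$. It receives $Y=MX$, and then adaptively multiplies each $O_i$ by $n$ orthonormal vectors. Let $U_i$ be the frame of these vectors and $V_i=O_iU_i$. Then $\mathbb P(\|V_m^\top Y\|\le\delta)\to1$ as $N\to\infty$, uniformly over procedures.*

*Proof of Theorem 3.6(b).* The state has blocks $\zeta_0,\dots,\zeta_{m-1},y_1,\dots,y_m$, and the input has blocks $u_1,\dots,u_m$, all in $\mathbb R^N$. Let $\alpha=\frac14$. Omitting the noise added to every block, the dynamics are

$$\zeta_0(t+1)=0,\qquad \zeta_i(t+1)=\alpha\zeta_{i-1}(t),\qquad y_i(t+1)=\alpha O_iu_i(t)\qquad(1\le i<m),$$

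$$y_m(t+1)=\alpha\big(O_mu_m(t)-M\zeta_{m-1}(t)\big).$$

Thus $\|A\|=\|B\|=\alpha$. The cost is $c(t)=\|y_m(t)\|^2$. For $t\ge m$, the block $\zeta_{m-1}(t)$ has covariance $\nu I$, where $\nu=\sum_{j<m}\alpha^{2j}\le2$.

Write $y_0=\zeta_0$. Let $L'$ be the regulator with $u_i=D_iy_{i-1}$ for $i<m$ and $u_m=\theta D_my_{m-1}$, where $\theta=\alpha^{2m-2}/2$. In stationarity $y_{m-1}$ also has covariance $\nu I$, and

$$\mathbb E\langle O_mD_my_{m-1},M\zeta_{m-1}\rangle=\alpha^{2m-2}\operatorname{tr}\Omega\ge\alpha^{2m-2}(1-\delta)N.$$

For every draw of the plant and large $N$, it follows that

$$J(L')\le N+\alpha^2N\big(\nu+\theta^2\nu-2\theta\alpha^{2m-2}(1-\delta)\big)\le N\big(1+\alpha^2\nu-\alpha^{4m-2}/4\big). \tag{9}$$

Now take any policy. Let $X$ be the Gram–Schmidt frame of $\zeta_{m-1}(1),\dots,\zeta_{m-1}(n)$. It depends only on the noise and is uniformly distributed. A procedure that holds the noise, the policy's seed and $Y=MX$ can simulate $T\le n$ steps using at most $n$ products with each $O_i$. After orthonormalizing and padding its queries, it has the form required by Lemma 4.7.

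In this simulation, $O_mu_m(t)$ lies in the range of $V_m$, while $M\zeta_{m-1}(t)$ lies in the range of $Y$. With probability $1-o(1)$, therefore,

$$\|O_mu_m(t)-M\zeta_{m-1}(t)\|^2\ge(1-\delta^2)\|\zeta_{m-1}(t)\|^2.$$

By Cauchy–Schwarz, the exceptional event contributes $o(N)$ to $\mathbb E\|\zeta_{m-1}(t)\|^2$. Hence $\mathbb E\,c(t)\ge N(1+\alpha^2\nu-o(1))$ for $m<t<T$.

Together with (9), this shows that the regret averaged over the plant is at least $TN\alpha^{4m-2}/5-2(m+1)N$. For a large absolute constant $C$ and $T\ge C^m$, this exceeds $C^{-m}pT$. ∎

## A Proof of technical lemmas

### A.1 Proof of Lemma 4.1

For large $C_0$, a complete episode of length $l$ has $\kappa\rho^l\le\rho^{l/2}$. A time interval meets at most two episodes partially, so the closed loop transition matrix over $j$ steps has norm at most $\kappa^2\rho^{j/2}$. Setting $\xi=0$ in the second halves, we get

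$$\|x(t)\|\le C\sum_{j=1}^t\rho^{(t-j)/2}\big(\|w(j)\|+\|\xi(j-1)\|\big).$$

This proves the moment bound. Let $\mathcal E_0$ be the event that all $\|w(t)\|$ and $\|\xi(t)\|$ with $t\le T$ are at most $C\sqrt{p\log(pT)}$. It has the required probability by the Gaussian tail bound. On $\mathcal E_0$, the states obey a bound of the same form.

Condition on the past at the start of the relevant half and count time from there. Write $x(t)=F_L^tx(0)+x^\circ(t)$, and define $\Psi^\circ$ like $\hat\Psi$ with $x^\circ$ in place of $x$.

Let $g$ be the standard normal vector that stacks the noises of this half. The map from $g$ to the stacked $x^\circ(t)$ is a convolution with operator norm at most $\kappa(1+\kappa)/(1-\rho)$. Therefore

$$n\langle\Psi^\circ,W\rangle=g^\top\mathcal Mg,\qquad \mathcal M=\mathcal T_1^\top(I_n\otimes W)\mathcal T_2,\qquad \|\mathcal T_1\|,\|\mathcal T_2\|\le C.$$

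In particular, $\|\mathcal M\|\le C\|W\|$ and $\|\mathcal M\|_F\le C\sqrt n\|W\|_F$. The Hanson–Wright inequality [17] states that, with probability at least $1-2e^{-\ell}$,

$$|g^\top\mathcal Mg-\mathbb E\,g^\top\mathcal Mg|\le C\big(\|\mathcal M\|_F\sqrt\ell+\|\mathcal M\|\ell\big).$$

This is the claimed bound for $\Psi^\circ-\mathbb E\Psi^\circ$.

In the first half, $\mathbb E\,x^\circ(t+h+1)\xi(t)^\top=\sigma G_h$. In the second, $\mathbb E\,x^\circ(t+h)x^\circ(t)^\top=\Gamma_h-F_L^{t+h}\Lambda_L(F_L^t)^\top$. Only times $t\ge H$ are used, so on $\mathcal E_0$,

$$\|\mathbb E\Psi^\circ-\Psi\|_F+\|\hat\Psi-\Psi^\circ\|_F\le C\rho^Hp\log(pT)\le T^{-1/2}\le n^{-1/2}$$

for large $C_0$. This error is absorbed in the term $\|W\|_F\sqrt{\ell/n}$. ∎

### A.2 Proof of Lemma 4.2 and Proposition 3.2

Let $E_L=RL-B^\top K_LF_L$ and $\Delta=L'-L$. Subtracting the Lyapunov equations of $K_{L'}$ and $K_L$ gives

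$$K_{L'}-K_L=\sum_{t\ge0}(F_{L'}^t)^\top\big[\Delta^\top E_L+E_L^\top\Delta+\Delta^\top(R+B^\top K_LB)\Delta\big]F_{L'}^t. \tag{10}$$

The bracket has rank at most $3r$ and norm at most $C\|\Delta\|$. Taking traces proves the Lipschitz bound. Letting $\Delta\to0$ gives $\nabla J(L)=2E_L\Lambda_L$, which is (2).

Drop the subscript $L$ and let a dot denote the derivative in a direction $\Delta$. Then

$$\dot K=\sum_t(F^t)^\top(\Delta^\top E+E^\top\Delta)F^t,\qquad \dot E=(R+B^\top KB)\Delta-B^\top\dot KF,$$

$$\dot\Lambda=-\sum_tF^t\big(B\Delta\Lambda F^\top+F\Lambda\Delta^\top B^\top\big)(F^t)^\top.$$

Thus $\|\dot K\|_F\le C\|E\|\|\Delta\|_F$ and $\|\dot\Lambda\|_F\le C\|\Delta\|_F$. Since $\nabla^2J[\Delta,\Delta]=2\langle\Delta,\dot E\Lambda+E\dot\Lambda\rangle$, we obtain

$$\Big|\nabla^2J(L)[\Delta,\Delta]-2\operatorname{tr}\big(\Delta^\top(R+B^\top KB)\Delta\Lambda\big)\Big|\le C\|E\|\,\|\Delta\|_F^2. \tag{11}$$

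This proves Lemma 4.2.

For Proposition 3.2, suppose that $\|F^t\|\le\kappa\rho^t$ for all $t$. Expanding the power shows that, for any real or complex matrix $Z$,

$$\|(F+Z)^t\|\le\kappa(\rho+\kappa\|Z\|)^t. \tag{12}$$

Every $L$ in the ball is within $2\eta$ of $L_*$, so (12) gives admissibility for small $\eta$. We have $E_{L_*}=0$, and (10) gives $\|K_L-K_{L_*}\|\le C\eta$. Hence $\|E_L\|\le C\eta$. Since $\Lambda_L\succeq I$, (11) yields $\nabla^2J(L)[\Delta,\Delta]\ge(2\mu-C\eta)\|\Delta\|_F^2$. It remains to take $\eta\le\mu/C$. ∎

### A.3 Proof of Lemma 4.3

Write $L=L^{(i)}$ and $L_+=L^{(i+1)}$, and omit the index from $\hat\nabla$ and $\lambda$. The objective in (4) is $\beta$-strongly convex and is minimized over $\mathcal C$ at $L_+$. Therefore

$$\langle\hat\nabla,L_+-L\rangle+\tfrac\beta2\|L_+-L\|_F^2+\lambda|L_+|_1\le\langle\hat\nabla,L'-L\rangle+\tfrac\beta2(d_i-d_{i+1})+\lambda|L'|_1.$$

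Smoothness and strong convexity of $J$ give

$$J(L_+)\le J(L)+\langle\nabla J(L),L_+-L\rangle+\tfrac\beta2\|L_+-L\|_F^2,$$

$$J(L)+\langle\nabla J(L),L'-L\rangle\le J(L')-\tfrac\mu2d_i.$$

Add the three inequalities and use $|\hat\nabla-\nabla J(L)|_\infty\le\lambda$ to get

$$J(L_+)-J(L')\le\tfrac{\beta-\mu}2d_i-\tfrac\beta2d_{i+1}+\lambda\big(|L'-L_+|_1+|L'|_1-|L_+|_1\big).$$

Entries outside the support of $L'$ cancel in the last term. That term is therefore at most $2\lambda\sqrt{s\,d_{i+1}}\le\frac\mu4d_{i+1}+\frac4\mu s\lambda^2$. ∎

### A.4 Proof of Lemmas 4.4 and 4.5

*Lemma 4.4.* The entropy of $S$ is at least $kN+(N/k)\log_20.9\ge0.8\,kN$ bits. Since $kN/5$ nats is less than $0.3\,kN$ bits, its entropy given $\mathcal H_t$ is at least $kN/2$ bits.

The entropy of a random sign, in bits, is at most its standard deviation. By subadditivity of entropy and Cauchy–Schwarz, the expected conditional variances of the $kN$ signs sum to at least $kN/4$. Hence

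$$\mathbb E\|S-\mathbb E[S\mid\mathcal H_t]\|_F^2\ge\eta^2N/(4C_2^2).$$

The input $u(t)$ is a function of $(\mathcal H_t,\zeta(t))$, and $\zeta(t)$ is standard normal and independent of $(S,\mathcal H_t)$. So $\mathbb E\|u(t)+\theta S\zeta(t)\|^2\ge\theta^2\,\mathbb E\|S-\mathbb E[S\mid\mathcal H_t]\|_F^2$. ∎

*Lemma 4.5.* Given $(S,\mathcal H_t,\zeta(t))$, the density of $O$ with respect to Haar measure is proportional to

$$\exp\sum_{j<t}\big\langle y(j+1),\,O(u(j)+S\zeta(j))\big\rangle.$$

This density is invariant under left multiplication by any orthogonal matrix that fixes $y(1),\dots,y(t)$. The conditional law of $y(t+1)$ has the same invariance.

Let $\Pi$ be the projection onto the span of $y(1),\dots,y(t)$, which has dimension $t$ almost surely. By the invariance, we may replace $y(t+1)$ in (8) with the pair $(\Pi y(t+1),\|(I-\Pi)y(t+1)\|)$.

Put $\bar v=(\Pi v(t),\|(I-\Pi)v(t)\|)$, regarded as a vector in $\mathbb R^{t+1}$. Given the plant and the past, the pair can be generated from $\bar v+g$ and a $\chi^2_{N-t-1}$ variable. Here $g$ is standard normal, and $g$ and the $\chi^2$ variable are independent of everything else.

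By data processing, (8) is at most the capacity of a Gaussian channel of dimension $t+1$ with total power $\mathbb E\|\bar v\|^2=\mathbb E\|v(t)\|^2$. That capacity is at most $\frac{t+1}2\log(1+\mathbb E\|v(t)\|^2)$. ∎

### A.5 Proof of Lemma 4.6

We have $I\preceq\Gamma_0\preceq bI$ with $b=\kappa^2/(1-\rho^2)$. Let $P=(I-\Gamma_0/b)^{j_0}$, so that $\|P\|\le(1-1/b)^{j_0}$. Then $I-P=\Gamma_0\,q(\Gamma_0)$ for a polynomial $q$ of degree $j_0-1$. Consequently

$$F_L(I-P)=\big(\Gamma_1-B(L-L_0)\Gamma_0\big)q(\Gamma_0)$$

has degree at most $j_0+1$ in the unknown factors. For complex $z$, define

$$F(z)=\sum_{j\ge0}z^{j+1}F_L(I-P)P^j=z\big(F_L+(z-1)F_LP(I-zP)^{-1}\big).$$

Fix $1<z_0<1/\rho$. By (12), a large constant $j_0$ ensures that $\|F(z)^t\|\le\kappa\rho_1^t$ on $|z|\le z_0$, for a constant $\rho_1<1$. The function

$$f(z)=\sum_{t\ge0}\operatorname{tr}\big(Q_LF(z)^t(F(z)^\top)^t\big)$$

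is then analytic on this disc and bounded by $Cp$, and $f(1)=J(L)$.

Let $\bar J(L)$ be the sum of its Taylor coefficients up to order $d$. Cauchy's estimate gives $|\bar J(L)-J(L)|\le Cp\,z_0^{-d}$, which is at most $\epsilon p/10$ for $d=\lceil C\log(1/\epsilon)\rceil$. The coefficient of $z^j$ in $F(z)$ has degree at most $(j_0+1)j$ in the unknown factors. So $\bar J$ has the required form with $m=(j_0+1)d$. ∎

### A.6 Proof of Lemma 4.7

Let $\mathbb P_0$ be the law under which $\Omega$ is an unconditioned Haar matrix, so that $\mathbb P=\mathbb P_0(\,\cdot\mid\|\Omega-I\|\le\delta)$. Let $\mathcal V$ be the view of the procedure, consisting of its randomness, $Y$, and all $U_i,V_i$. Write $D=(D_1,\dots,D_m)$.

Under $\mathbb P_0$, the frame $Y$ is uniform and independent of the randomness, the $O_i$ and $D$. Each answer from $O_i$ is a uniform unit vector orthogonal to its earlier answers. This has three consequences under $\mathbb P_0$:

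- $D$ is independent of $\mathcal V$.
- Each $V_i$ is a uniform frame independent of $Y$.
- Given $(\mathcal V,D)$, the $O_i$ are independent and uniform subject to $O_iU_i=V_i$.

Put $V_0=X$ and $\Phi_i=V_{i-1}^\top D_iU_i$, and define

$$\mathcal E=\big\{\|V_m^\top Y\|\le\delta,\ \ \|\Phi_i\|\le\delta\ \text{ for }1\le i\le m\big\}.$$

We show that $\mathbb P_0(\mathcal E)\to1$ and that $\mathbb P(\mathcal E)\ge(1-o(1))\mathbb P_0(\mathcal E)$.

**Step 1: the event $\mathcal E$ is likely under $\mathbb P_0$.** A uniform frame can be written as $G(G^\top G)^{-1/2}$ with $G$ Gaussian. The Gaussian singular value bounds and a union bound over at most $N^n$ sets of rows give the following fact.

(∗) With probability $1-o(1)$, every submatrix of $n$ rows of a uniform frame has squared norm at most $b:=Cn\log N/N$.

Since $b\le\delta^2$, this covers $V_m^\top Y$.

Next condition on $\mathcal V$ and suppose that $V_{i-1}$ satisfies (∗). Let $v_j,u_j\in\mathbb R^n$ be the rows of $V_{i-1}$ and $U_i$. Then $\Phi_i=\sum_j\varepsilon_jv_ju_j^\top$ with independent random signs $\varepsilon_j$.

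The weights $\|u_j\|^2$ lie in $[0,1]$ and sum to $n$, so they form a convex combination of indicators of sets of size $n$. Hence $\|\sum_j\|u_j\|^2v_jv_j^\top\|\le b$. Also $\|\sum_j\|v_j\|^2u_ju_j^\top\|\le\max_j\|v_j\|^2\le b$.

For $n\times n$ matrices $M_j$ with $\|\sum M_jM_j^\top\|,\|\sum M_j^\top M_j\|\le b$, the matrix Rademacher inequality [19] states that $\|\sum\varepsilon_jM_j\|$ exceeds $\delta$ with probability at most $2ne^{-\delta^2/(2b)}$. This is $o(1)$, so $\mathbb P_0(\mathcal E)\to1$.

**Step 2: change of measure.** Define

$$X_m=Y,\qquad X_{i-1}=D_iO_i^\top X_i,\qquad Z_i=V_i^\top X_i=U_i^\top D_iX_{i-1}.$$

Then $X_0=\Omega X$. The view is a function of the randomness, the $O_i$, $D$ and $X_0$. On these variables, $d\mathbb P/d\mathbb P_0$ is a function $g(X,X_0)\ge0$. It has mean one when $X_0$ is uniform, and it vanishes unless $\|X_0-X\|\le\delta$. Thus

$$\mathbb P(\mathcal E)=\mathbb E_0\big[\mathbf 1_{\mathcal E}\ \mathbb E_0[g(X,X_0)\mid\mathcal V,D]\big].$$

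On $\mathcal E$, the condition $\|X_0-X\|\le\delta$ implies $\|Z_1\|\le2\delta$.

From now on, work under $\mathbb P_0$ conditioned on a value of $(\mathcal V,D)$ in $\mathcal E$. It suffices to show that the law of $X_0$ is at least $1-o(1)$ times the uniform law on the set $\{\|U_1^\top D_1X_0\|\le2\delta\}$.

**Step 3: a Markov chain.** Given $X_m,\dots,X_i$, the frame $O_i^\top X_i$ is distributed as $U_iZ_i+W(I-Z_i^\top Z_i)^{1/2}$, where $W$ is a uniform frame orthogonal to $U_i$. So $Z_m,\dots,Z_1$ is a Markov chain, and it can be generated by

$$Z_{i-1}=\Phi_iZ_i+(I-\Phi_i\Phi_i^\top)^{1/2}\,\Xi_i\,(I-Z_i^\top Z_i)^{1/2}. \tag{13}$$

Here the $\Xi_i$ are independent $n\times n$ corners of Haar orthogonal matrices of size $N-n$. For $N\ge3n$, such a corner has density proportional to $\det(I-\Xi^\top\Xi)^{(N-3n-1)/2}$ on $\{\|\Xi\|<1\}$ [7, Chapter 7].

Define $X_i',Z_i'$ in the same way, but starting from an independent uniform frame $X_m'$. Every $X_i'$ is then uniform. The law of $X_0$ given $Z_1$ is the same in both chains. It is therefore enough to compare the densities $f,f'$ of $Z_1,Z_1'$ at points $z$ with $\|z\|\le2\delta$.

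**Step 4: coupling.** Drive both chains with the same $\Xi_m,\dots,\Xi_3$, and let

$$\mathcal G=\{\|Z_i'\|\le2\delta\ \text{ for }2\le i\le m\}.$$

On $\mathcal G$, equation (13) for the primed chain gives $\|\Xi_i\|\le3\delta$ for $i\ge3$. Since $\|Z_m\|\le\delta$, it follows that $\|Z_i\|\le4\delta$ for $i\ge2$.

By their power series, the maps $Z\mapsto(I-Z^\top Z)^{\pm1/2}$ are 1-Lipschitz in the Frobenius norm on $\{\|Z\|\le4\delta\}$. Each coupled step therefore multiplies the distance between the chains by at most $4\delta$. The initial distance is at most $3\delta\sqrt n$, so on $\mathcal G$,

$$\|Z_2-Z_2'\|_F\le(4\delta)^{m-1}\sqrt n.$$

The transition density $\varphi(Z,z)$ of the last step satisfies

$$\log\varphi(Z,z)=\text{const}-\tfrac n2\log\det(I-Z^\top Z)+\tfrac{N-3n-1}2\log\det(I-\Xi^\top\Xi),$$

where $\Xi=(I-\Phi_2\Phi_2^\top)^{-1/2}(z-\Phi_2Z)(I-Z^\top Z)^{-1/2}$. For $\|Z\|,\|z\|\le4\delta$, the matrix $\Xi$ has norm at most $\frac12$ and is $C$-Lipschitz in $Z$. Hence $\log\varphi$ is $CN\sqrt n$-Lipschitz in $Z$.

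Because $m\ge6$, we have $5(m-1)/(2m)>2$, and so $N^2(4\delta)^{m-1}\to0$. Consequently, for almost every $z$ with $\|z\|\le2\delta$,

$$f(z)=\mathbb E_0\,\varphi(Z_2,z)\ge(1-o(1))\,\mathbb E_0[\mathbf 1_{\mathcal G}\,\varphi(Z_2',z)]=(1-o(1))\,f'(z)\,\mathbb P_0(\mathcal G\mid Z_1'=z).$$

**Step 5: the event $\mathcal G$ is likely given $Z_1'$.** The frame $X_1'$ is uniform and independent of $O_2,\dots,O_m$. We may therefore generate the primed chain in the opposite direction, by $X_i'=O_iD_iX_{i-1}'$.

Given $Z_1',\dots,Z_i'$, the frame $X_i'$ is distributed as $V_iZ_i'+W(I-Z_i'^\top Z_i')^{1/2}$, where $W$ is a uniform frame orthogonal to $V_i$. Hence

$$\|Z_{i+1}'\|\le\|\Phi_{i+1}\|+\|U_{i+1}^\top D_{i+1}W\|\le2\delta$$

with probability $1-o(1)$, by (∗) in dimension $N-n$.

Thus $\mathbb P_0(\mathcal G\mid Z_1'=z)=1-o(1)$ uniformly in $z$. It follows that $f\ge(1-o(1))f'$ on $\{\|z\|\le2\delta\}$, which by Steps 2 and 3 completes the proof. ∎
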